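# LINEAR CONVERGENCE OF AN EXTRAPOLATED PROJECTION METHOD FOR HIERARCHICAL MONOTONE VARIATIONAL INEQUALITIES WITH SUBANALYTIC OR ANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly monotone variational inequality over the nonempty solution set of a monotone one in a real Hilbert space. Both operators are Lipschitz continuous on bounded sets. We give a projection method that uses no constant of the problem and always converges strongly to the solution. It converges linearly, in the number of projections and operator evaluations, in two cases. In the first, the space is finite-dimensional and the data are subanalytic. In the second, the space is separable, the feasible set is polyhedral, the operators are analytic near the solution, and the lower-level operator has a Fredholm derivative there. The linear rate holds for almost every choice of one auxiliary vector, and needs no error bound, sharpness or strict complementarity. It is asymptotic, assumes exact arithmetic, and has a very small problem-dependent constant.

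**Keywords.** Hierarchical variational inequality; Hybrid steepest descent method; Richardson extrapolation; Puiseux expansion; Linear convergence.

**2020 Mathematics Subject Classification.** 47J20, 65K15, 65B05, 32B20.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone. We write $VI(C,A)$ for the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. These are the fixed points of $P_C(I-\lambda A)$, where $P_C$ is the metric projection and $\lambda>0$. Given an $\eta$-strongly monotone operator $F$, the hierarchical problem asks for $q\in VI(C,A)$ such that
$$\langle Fq,z-q\rangle\ge0,\qquad\forall z\in VI(C,A).\tag{1.1}$$

Tian and Tong [1] joined the method of Tseng [2] to the hybrid steepest descent method of Yamada [3]:
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ z_n=y_n-\lambda_n(Ay_n-Ax_n),\\ x_{n+1}=(I-\beta\alpha_nF)z_n,\end{cases}\tag{1.2}$$
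where $\lambda_n\in(0,\gamma]$ comes from an Armijo search. Suppose that $A$ is Lipschitz, $F$ is $k$-Lipschitz, $VI(C,A)\ne\emptyset$, $0<\beta<2\eta/k^2$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Their main result [1, Theorem 3.6] is that $x_n\to q$ strongly. It gives no rate, and (1.2) never converges linearly when $Fq\ne0$ (Example 4.1).

Three lines of work provide rates.

The first is anchoring and iterative regularization. For $C=H$ and $F=I-x_0$, Boţ and Chenchene [4] obtain strong convergence with residual $O(1/n)$. Polynomial rates for hierarchical problems are proved by Samadi and Yousefian [5] and by Boţ, Chenchene, Csetnek and Hulett [6].

The second assumes a growth condition. An error bound gives linear convergence to some point of $VI(C,A)$ [7]. Linear convergence to $q$ is obtained in [5] under weak sharpness, with a regularization parameter below a threshold. For degenerate minimization with fourth-order growth, Davis, Drusvyatskiy and Jiang [8] prove a nearly linear local rate.

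The third is specific to $\mathbb R^d$, where a cutting-plane method [9] can be applied to a regularized problem. This gives linear rates for semialgebraic data, but it stores matrices or accumulated cuts, and its rate deteriorates with $d$.

Can projection steps alone reach $q$ at a linear rate on degenerate problems, in particular in infinite dimensions? We show that they can. Our method converges strongly to $q$ whenever the theorem of [1] applies, and it stores a fixed number of vectors. It converges linearly in the following cases, for almost every choice of an auxiliary vector $b$:

- $H=\mathbb R^d$, and $C,A,F$ are subanalytic;
- $H$ is separable, $C$ is polyhedral, $A$ and $F$ are analytic near $q$, and either $A'(q)$ is Fredholm or $A$ is affine with closed range.

In the second case every $b$ works if $C=H$. To our knowledge, such a rate was not known for a projection method in the first case, nor for any first-order method in the infinite-dimensional Fredholm case.

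Several ingredients are classical. The basic step is the iterative regularization of Bakushinskii and Polyak [10] and Bruck [11]. Extrapolation along a Puiseux path is the power series endgame of Morgan, Sommese and Wampler [12]; see Bach [13] for Richardson extrapolation of iterates and of regularization paths. Successive approximation on shrinking complex domains follows Neishtadt [14], and the treatment of unknown parameters is in the spirit of Lepskii [15]. Our contribution is to show that a single slowly regularized run stays exponentially close to a convergent Puiseux series with constant term $q$. The iterates themselves can then be extrapolated, and no regularized problem has to be solved accurately for that purpose.

Section 2 collects the tools. Section 3 proves the convergence theorem and verifies its hypothesis for the two classes. Section 4 contains examples.

## 2. PRELIMINARIES

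The following hypothesis is in force throughout.

**(H)** $A:H\to H$ is monotone, $F:H\to H$ is $\eta$-strongly monotone with $\eta>0$, both are Lipschitz continuous on bounded sets, and $VI(C,A)\ne\emptyset$.

**Lemma 2.1.** [16] *Let $G:H\to H$ be continuous and monotone. A point $x\in C$ lies in $VI(C,G)$ if and only if $\langle Gy,y-x\rangle\ge0$ for all $y\in C$. If $G$ is strongly monotone, then $VI(C,G)$ is a singleton.*

Thus $VI(C,A)$ is closed and convex, and (1.1) has a unique solution $q$. For $\varepsilon>0$ and $c\in H$, let $X(\varepsilon,c)$ be the unique element of $VI(C,A+\varepsilon F-\varepsilon^2c)$. For fixed $b\in H$, put
$$T_{\lambda,\varepsilon}u=P_C\big(u-\lambda(Au+\varepsilon Fu-\varepsilon^2b)\big).$$
We call one evaluation of this map a *step*. The next two lemmas are standard.

**Lemma 2.2.** *For $0<\varepsilon\le1$ we have $\|X(\varepsilon,c)-q\|\le(\|Fq\|+\|c\|)/\eta$. For each $c$, $X(\varepsilon,c)\to q$ as $\varepsilon\to0$.*

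*Proof.* Write $X=X(\varepsilon,c)$. Since $\langle AX,q-X\rangle\le\langle Aq,q-X\rangle\le0$, we have $\langle FX-\varepsilon c,q-X\rangle\ge0$. Hence
$$\eta\|X-q\|^2\le\langle Fq-\varepsilon c,q-X\rangle,\tag{2.1}$$
which gives the bound. For $y\in C$, monotonicity gives
$$\langle Ay,y-X\rangle\ge-\varepsilon\langle FX-\varepsilon c,y-X\rangle\to0.$$
By Lemma 2.1, every weak cluster point of $X$ as $\varepsilon\to0$ lies in $VI(C,A)$. Now (1.1) and (2.1) give $X\to q$. □

**Lemma 2.3.** *Let $\Lambda\ge\eta$ bound the sum of the Lipschitz constants of $A$ and $F$ on a ball. If $0<\varepsilon\le1$ and $0<\lambda\le\varepsilon\eta/\Lambda^2$, then $T_{\lambda,\varepsilon}$ is $(1-\lambda\varepsilon\eta/2)$-Lipschitz on that ball.*

*Proof.* The square of its Lipschitz constant is at most $1-2\lambda\varepsilon\eta+\lambda^2\Lambda^2\le1-\lambda\varepsilon\eta$. □

Let $H_{\mathbb C}$ be the complexification of $H$. A map is *analytic* if it is locally the restriction of a bounded holomorphic map. An operator on $\mathbb R^d$ is *subanalytic* if its graph is; semialgebraic operators are examples. Bounded subanalytic sets are globally subanalytic. The globally subanalytic sets are stable under first-order definitions and admit analytic cell decompositions [17].

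**Lemma 2.4.** (Pawłucki [18]) *Let $U\subset\mathbb R^d$ be a bounded open subanalytic cell, and let $\Theta:(0,1)\times U\to\mathbb R^p$ be bounded, analytic and globally subanalytic. There are $r\in\mathbb N$ and a subanalytic set $Z$ of dimension less than $d$ such that, for every $b\in U\setminus Z$, the map $\Theta(s^r,c)$ extends analytically to a neighbourhood of $(0,b)$.*

**Lemma 2.5.** (Curve selection [19]) *If $0$ is in the closure of a semianalytic set $W\subset\mathbb R^p$, there is a curve, analytic near $t=0$, that takes the value $0$ at $t=0$ and lies in $W$ for small $t>0$.*

**Lemma 2.6.** [20, Chapter XI] *A holomorphic family of Fredholm operators on a disc that is invertible at one point has a meromorphic inverse.*

## 3. MAIN RESULTS

### 3.1. The strong and linear convergence theorem

Fix $x_0,b\in H$. For integers $m\ge2$ and $K\ge1$ we define a vector $E(m,K)$ as follows. Put
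$$r=m!,\qquad Q=Q_m=r^{4r},\qquad J=Q^3K,\qquad \varepsilon_j=\sqrt{\frac{J}{Qj}},\qquad s_j=\varepsilon_j^{1/r}.$$
Perform the $2J$ steps
$$u_J=x_0,\qquad u_j=T_{1/Q,\varepsilon_j}u_{j-1}\quad(J<j\le3J).\tag{3.1}$$
With $j(i)=2J+iQ^3$ and $t_i=s_{j(i)}$ for $0\le i\le K$, set
$$E(m,K)=\sum_{i=0}^K\omega_iu_{j(i)},\qquad\omega_i=\prod_{\substack{0\le k\le K\\k\ne i}}\frac{t_k}{t_k-t_i}.\tag{3.2}$$
For $J\le j\le 3J$ we have
$$(3Q)^{-1/2}\le\varepsilon_j\le Q^{-1/2},\qquad 0<s_j\le r^{-2}.\tag{3.3}$$

**Algorithm 3.1.**

Step 1: Choose $x_0,b\in H$ and set $n=1$.

Step 2: With $\varepsilon=2^{-n/4}$, apply $T_{\varepsilon^2,\varepsilon}$ to $x_0$ exactly $2^n$ times. Call the result $w_n$ and set $v=w_n$.

Step 3: For $m=2,3,\dots$, as long as $K_{m,n}:=\lfloor2^{n-m}Q_m^{-3}\rfloor\ge1$, replace $v$ by its projection onto the closed ball with centre $E(m,K_{m,n})$ and radius $2^{-K_{m,n}}$.

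Step 4: Project $v$ onto the closed ball with centre $w_n$ and radius $1/n$, and then onto $C$. Call the result $x_n$. Increase $n$ by one and go to Step 2.

**Definition 3.2.** The problem is *regular at $b$* if, for some $r_0\in\mathbb N$, the maps
$$X(s^{r_0},c),\qquad AX(s^{r_0},c),\qquad FX(s^{r_0},c)\qquad(s>0)$$
extend analytically in $(s,c)$ to a neighbourhood of $(0,b)$ in $\mathbb R\times H$.

The algorithm does not know $r_0$, or whether the problem is regular.

**Lemma 3.3.** *Every polynomial $p$ of degree at most $K$ satisfies $\sum_i\omega_ip(t_i)=p(0)$. Moreover, $\sum_i|\omega_i|\le(49r)^K$.*

*Proof.* The first claim is Lagrange's formula. For $i\ne k$, the number
$$\nu=\log\frac{t_i}{t_k}=\frac1{2r}\log\frac{2K+k}{2K+i}$$
satisfies $|i-k|/(6rK)\le|\nu|\le\log(3/2)$. Hence $|1-t_i/t_k|\ge|\nu|e^{-|\nu|}\ge|i-k|/(9rK)$, and
$$\sum_i|\omega_i|\le\sum_{i=0}^K\frac{(9rK)^K}{i!\,(K-i)!}=\frac{(18rK)^K}{K!}\le(18er)^K\le(49r)^K.\qquad\square$$

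**Lemma 3.4.** *If the problem is regular at $b$, there is $m_*\ge2$ such that*
$$\|E(m,K)-q\|\le2^{-K}\qquad\text{for all }m\ge m_*\text{ and }K\ge1.$$

*Proof.* Choose $\rho,M>0$ such that the three extensions in Definition 3.2 are holomorphic and bounded by $M$ for $|s|<\rho$, $c\in H_{\mathbb C}$, $\|c-b\|<\rho$. Below, "large $m$" never depends on $K$.

For large $m$, $r_0$ divides $r$ and $2^{-r/r_0}\le\rho$. Substituting $s^{r/r_0}$ for $s$, we obtain holomorphic maps $\mathbf X,\mathbf A,\mathbf F$ on $\{|s|<1/2\}\times\{\|c-b\|<\rho\}$, bounded by $M$. For real $s>0$ and real $c$ they equal $X(s^r,c)$, $AX(s^r,c)$ and $FX(s^r,c)$. By Cauchy's estimate they are $(2M/\rho)$-Lipschitz in $c$ on $\|c-b\|\le\rho/2$. By Lemma 2.2, $\mathbf X(0,b)=q$.

**First, we estimate the time shift.** Put $\tau=Q^2K$ and
$$\sigma(s)=s\,(1-s^{2r}/\tau)^{-1/(2r)}\qquad(|s|<1/2).$$
Since $s_j^{2r}=\varepsilon_j^2=\tau/j$, we have $s_{j-1}=\sigma(s_j)$. For $|w|\le1/2$ and $0<\alpha\le1/2$,
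$$|(1-w)^{-\alpha}-1|\le(1-|w|)^{-\alpha}-1\le\frac{\alpha|w|}{1-|w|}\le|w|.$$
Therefore $|\sigma(s)-s|\le|s|^{2r+1}/\tau$.

Write $\|g\|_R=\sup_{|s|<R}\|g(s)\|$ and $\delta=1/(8K)$. Note that $1/\tau\le\delta$. Let $g$ be bounded and holomorphic on $|s|<R$, where $2\delta<R\le1/2$. If $|s|<R-2\delta$, the segment from $s$ to $\sigma(s)$ lies in the disc of radius $R-\delta$, where $\|g'\|\le\|g\|_R/\delta$. Thus
$$\|g(s)-g(\sigma(s))\|\le\frac{\|g\|_R}{\delta\tau}|s|^{2r+1}.$$
Consequently $\mathcal Dg(s):=s^{-2r}\big(g(s)-g(\sigma(s))\big)$ is holomorphic on $|s|<R-2\delta$, vanishes at $0$, and satisfies
$$\|\mathcal Dg\|_{R-2\delta}\le8Q^{-2}\|g\|_R.\tag{3.4}$$

**Next, we construct an approximate orbit.** For a holomorphic function $c(s)$ with $\|c-b\|_R\le\rho/2$, define
$$\Phi c=b-Q\,\mathcal D[\mathbf X(\cdot,c(\cdot))]+\mathcal D[\mathbf A(\cdot,c(\cdot))]+s^r\,\mathcal D[\mathbf F(\cdot,c(\cdot))].$$
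Put $\chi=48M/(\rho Q)$, which is at most $1/2$ for large $m$. By (3.4) and $Q+2\le3Q$,
$$\|\Phi b-b\|_{1/2-2\delta}\le\frac\rho2\chi,\qquad\|\Phi c-\Phi\tilde c\|_{R-2\delta}\le\chi\|c-\tilde c\|_R.$$
Let $c_0\equiv b$, $c_{k+1}=\Phi c_k$ and $R_k=1/2-2k\delta$, so that $R_K=1/4$. Induction shows that, for $1\le k\le K$, the function $c_k$ is holomorphic on $|s|<R_k$ and
$$\|c_k-c_{k-1}\|_{R_k}\le\frac\rho2\chi^k,\qquad\|c_k-b\|_{R_k}\le\frac\rho2\sum_{i=1}^k\chi^i<\frac\rho2.\tag{3.5}$$
It also shows that $c_k(0)=b$ and that $c_k(s)\in H$ for real $s>0$.

Set $c=c_{K-1}$ and $\hat u(s)=\mathbf X(s,c(s))$. This function is holomorphic and bounded by $M$ on $|s|<1/4$, and $\hat u(0)=q$. We take $m$ so large that $r^{-2}\le1/8$.

Let $\lambda=1/Q$ and $\hat u_j=\hat u(s_j)=X(\varepsilon_j,c(s_j))$. Then
$$\hat u_j=P_C\big(\hat u_j-\lambda(A\hat u_j+\varepsilon_jF\hat u_j-\varepsilon_j^2c(s_j))\big).$$
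Subtract the argument of $P_C$ in $T_{\lambda,\varepsilon_j}\hat u_{j-1}$ from the argument of $P_C$ here. The difference is
$$\hat u_j-\hat u_{j-1}-\lambda(A\hat u_j-A\hat u_{j-1})-\lambda\varepsilon_j(F\hat u_j-F\hat u_{j-1})+\lambda\varepsilon_j^2(c(s_j)-b).$$
By the definition of $\Phi$, it equals $\lambda\varepsilon_j^2(c-\Phi c)(s_j)$. Since $P_C$ is nonexpansive, (3.5) yields
$$\|\hat u_j-T_{\lambda,\varepsilon_j}\hat u_{j-1}\|\le\lambda\varepsilon_j^2\frac\rho2\chi^K\le\theta_j\frac\rho\eta\chi^K,\qquad\theta_j:=\frac{\lambda\varepsilon_j\eta}2.\tag{3.6}$$

**Now we compare it with the true orbit.** Let $M_0=\|x_0\|+M$. Choose $\Lambda$ as in Lemma 2.3 for the closed ball of radius $M+M_0+\rho/\eta$ about $0$. This ball is independent of $m$ and $K$. By (3.3), $\lambda\le\varepsilon_j\eta/\Lambda^2$ for large $m$. We claim that
$$\|u_j-\hat u_j\|\le M_0\prod_{i=J+1}^j(1-\theta_i)+\frac\rho\eta\chi^K\qquad(J\le j\le3J).$$
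This holds for $j=J$. If it holds for $j-1$, then $u_{j-1}$ and $\hat u_{j-1}$ lie in the ball, so Lemma 2.3 and (3.6) give it for $j$.

For $j\ge2J$, (3.3) gives $\sum_{i=J+1}^j\theta_i\ge J\eta/(2Q\sqrt{3Q})\ge\eta QK/4$. Hence
$$\|u_{j(i)}-\hat u(t_i)\|\le M_0e^{-\eta QK/4}+\frac\rho\eta\chi^K\qquad(0\le i\le K).\tag{3.7}$$

**Finally, we extrapolate.** Let $p$ be the Taylor polynomial of $\hat u$ of degree $K$ at $0$, so that $p(0)=q$. Since $t_i\le r^{-2}\le1/8$, Cauchy's estimates give
$$\|\hat u(t_i)-p(t_i)\|\le M\sum_{k>K}(4t_i)^k\le M(4r^{-2})^K.$$
Together with (3.7) and Lemma 3.3, this proves
$$\|E(m,K)-q\|\le M\Big(\frac{196}r\Big)^K+M_0\big(49r\,e^{-\eta Q/4}\big)^K+\frac\rho\eta(49r\chi)^K.$$
The three coefficients are independent of $m$ and $K$. The three bases are independent of $K$ and tend to $0$ as $m\to\infty$. For large $m$ the right side is therefore at most $2^{-K}$ for every $K\ge1$. □

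**Theorem 3.5.** *Assume (H), and let $\{x_n\}$ be generated by Algorithm 3.1.*

(i) *For all $x_0,b\in H$, the sequence $\{x_n\}$ converges strongly to $q$.*

(ii) *Let $x_{n(N)}$ be the last output available after $N$ steps. If the problem is regular at $b$, there is $\kappa>0$ such that*
$$\|x_{n(N)}-q\|\le4\cdot2^{-\kappa N}\qquad\text{for all sufficiently large }N.\tag{3.8}$$

*Proof.* Let $\varepsilon=2^{-n/4}$. The point $X_n=X(\varepsilon,b)$ is fixed by $T_{\varepsilon^2,\varepsilon}$. By Lemma 2.2, one ball contains all the balls with centre $X_n$ and radius $\|x_0-X_n\|$. Lemma 2.3 applies on it for large $n$, and gives
$$\|w_n-X_n\|\le\|x_0-X_n\|\exp(-\eta2^{n/4}/2).\tag{3.9}$$
Thus $w_n\to q$. Since $q\in C$, Step 4 gives $\|x_n-q\|\le\|w_n-q\|+1/n$. This proves (i).

Suppose that the problem is regular at $b$. Then $\|X_n-q\|=O(2^{-n/(4r_0)})$. By (3.9), the ball in Step 4 contains $q$ for large $n$. By Lemma 3.4, so does every ball in Step 3 with $m\ge m_*$.

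For large $n$ the index $m_*$ occurs in Step 3. Just after it is processed, $v$ and $q$ lie in one ball of radius $2^{-K_{m_*,n}}$. Each later projection is onto a closed convex set containing $q$, so it does not increase the distance to $q$. Hence
$$\|x_n-q\|\le2\cdot2^{-K_{m_*,n}}.$$
The $n$th pass uses at most $2^n+\sum_{m\ge2}2Q_m^3K_{m,n}\le2^{n+1}$ steps. It follows that $N<2^{n(N)+3}$. Thus $K_{m_*,n(N)}\ge\kappa N-1$ with $\kappa=2^{-m_*-3}Q_{m_*}^{-3}$, which proves (3.8). □

### 3.2. Linear convergence for subanalytic and analytic data

Let $H$ be separable with orthonormal basis $\{e_i\}$. "Almost every $b$" refers to the law of $\sum_i2^{-i}\zeta_ie_i$, where the $\zeta_i$ are independent and uniform on $[-1,1]$. In $\mathbb R^d$ this law is absolutely continuous. The vector $b$ is drawn once, and $q$ does not depend on it.

**Theorem 3.6.** *Assume (H), with $H=\mathbb R^d$ and $C,A,F$ subanalytic. For Lebesgue almost every $b$, the problem is regular at $b$, and (3.8) holds for every $x_0$.*

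*Proof.* Let $U$ be an open ball. By Lemma 2.2, $X$ maps $(0,1)\times U$ into an open ball $\mathbb B$. By convexity, $X(\varepsilon,c)$ is the only $x\in C\cap\mathbb B$ such that
$$\langle Ax+\varepsilon Fx-\varepsilon^2c,y-x\rangle\ge0,\qquad\forall y\in C\cap\mathbb B.$$
This is a first-order definition in terms of bounded subanalytic sets. So $f=(X,AX,FX)$ is bounded and globally subanalytic on $(0,1)\times U$.

By analytic cell decomposition, $U$ is a finite union of open cells $U_i$ and a null set, with the following property. There are analytic, globally subanalytic functions $\phi_i:U_i\to(0,1]$ such that $f$ is analytic on $\{c\in U_i,\ 0<\varepsilon<\phi_i(c)\}$.

Apply Lemma 2.4 to $\Theta(t,c)=f(t\phi_i(c),c)$. The identity
$$f(s^r,c)=\Theta\big((s\phi_i(c)^{-1/r})^r,c\big)$$
gives regularity at almost every point of $U_i$. Since $U$ was arbitrary, Theorem 3.5 completes the proof. □

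In a general Hilbert space we use the following hypothesis.

**(A)** $A$ and $F$ are analytic near $q$, and $B=A'(q)$ has closed range. Some closed subspace $V\subset\ker B$, of finite codimension in $\ker B$, is orthogonal to $Ax$ for all $x$ near $q$.

Since $B+B^*$ is positive semidefinite, $\ker B=\ker B^*$. The closed range of $B$ is therefore $(\ker B)^\perp$. For analytic data, (A) holds with $V=\{0\}$ if $B$ is Fredholm. It holds with $V=\ker B\cap\{a\}^\perp$ if $Ax=Bx+a$ and $B$ has closed range.

**Lemma 3.7.** *Assume (H) and (A). Let $H_0\subset H$ be a closed subspace of finite codimension, and let $Y(\varepsilon,c)$ be the element of $VI(q+H_0,A+\varepsilon F-\varepsilon^2c)$. Suppose that $Y(\varepsilon,b)\to q$ along some sequence $\varepsilon\downarrow0$. Then, for some $r\in\mathbb N$, the map $Y(s^r,c)$ extends analytically near $(0,b)$, and the extension equals $q$ when $s=0$.*

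*Proof.* Replace $V$ by $V\cap H_0$. Let $\Pi$ and $P$ be the orthogonal projections onto $H_0$ and $V$, and let $P'=\Pi-P$. For small $u\in H_0$, put
$$\Psi(u,\varepsilon)=\Pi A(q+u)+(\varepsilon P'+P)\big(F(q+u)-\varepsilon b\big)\in H_0.$$
Since $PA=0$ near $q$,
$$(P'+\varepsilon P)\Psi(u,\varepsilon)=\Pi\big((A+\varepsilon F)(q+u)-\varepsilon^2b\big).\tag{3.10}$$
So, for $\varepsilon>0$, we have $\Psi(u,\varepsilon)=0$ exactly when $q+u=Y(\varepsilon,b)$. By continuity, $\Psi(0,0)=0$.

The operator $B+PF'(q)$ is block triangular on $V\oplus V^\perp$. Its first diagonal block $PF'(q)|_V$ is coercive, hence invertible. Its second block $B|_{V^\perp}$ is Fredholm, because $B$ is invertible on $(\ker B)^\perp$, which has finite codimension in $V^\perp$. Thus $B+PF'(q)$ is Fredholm, and so is its compression $L=\partial_u\Psi(0,0)$ to $H_0$.

**First, we treat $c=b$.** Project the equation $\Psi=0$ onto the range of $L$. By the analytic implicit function theorem, the small solutions of the projected equation have the form $u=U(\xi,\varepsilon)$, where $\xi$ is the component of $u$ in $\ker L$ and $U$ is analytic. The set
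$$\{(\xi,\varepsilon):\ \varepsilon>0,\ \Psi(U(\xi,\varepsilon),\varepsilon)=0\}$$
is semianalytic near the origin of the finite-dimensional space $\ker L\times\mathbb R$, and the origin lies in its closure.

Lemma 2.5 gives an analytic arc $(\xi(t),\varepsilon(t))$ entering this set. Here $\varepsilon(t)$ is $t^r$ times a positive analytic function, so an analytic change of parameter gives $\varepsilon=s^r$. Hence $y(s)=Y(s^r,b)$ extends analytically to $s=0$, with $y(0)=q$.

**Next, we let $c$ vary.** Put $D(s)=\Pi\big(A'(y(s))+s^rF'(y(s))\big)|_{H_0}$. For small real $s>0$ this operator is $s^r\eta$-coercive. So $R(s)=s^rD(s)^{-1}$ exists and has norm at most $1/\eta$. By (3.10),
$$R(s)=\big[\partial_u\Psi(y(s)-q,s^r)\big]^{-1}(s^rP'+P).$$
By Lemma 2.6, $R$ is meromorphic near $0$. It is bounded on the positive axis, so it has no pole at $0$.

For $u\in H_0$, Taylor's formula gives
$$\Pi(A+s^rF)(y(s)+s^ru)=s^{2r}\Pi b+s^rD(s)u+s^{2r}\mathcal N(s,u),$$
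where
$$\mathcal N(s,u)=\int_0^1(1-t)\,\Pi(A''+s^rF'')(y(s)+ts^ru)[u,u]\,dt$$
is analytic near $(0,0)$ and is $O(\|u\|^2)$. By the implicit function theorem at $(s,c,u)=(0,b,0)$, the equation
$$u=R(s)\big(\Pi(c-b)-\mathcal N(s,u)\big)$$
has an analytic solution $u(s,c)$. For real $s>0$, the point $x=y(s)+s^ru(s,c)$ lies in $q+H_0$ and satisfies $\Pi(A+s^rF)x=s^{2r}\Pi c$. By uniqueness, $x=Y(s^r,c)$. □

**Theorem 3.8.** *Assume (H) and (A). The problem is regular at $b$, and (3.8) holds for every $x_0$, in each of the following cases:*

(i) *$C=H$, for every $b$;*

(ii) *$H$ is separable and $C$ is a finite intersection of closed half-spaces, for almost every $b$.*

*Proof.* Part (i) follows from Lemma 2.2, Lemma 3.7 with $H_0=H$, and Theorem 3.5.

For (ii), write $C=\{x:\langle a_i,x\rangle\le h_i,\ 1\le i\le p\}$. For a set $\mathcal I$ of constraints active at $q$, let $Y_{\mathcal I}$ be the map of Lemma 3.7 for $H_0=\{a_i:i\in\mathcal I\}^\perp$. We have $X(\varepsilon,c)=Y_{\mathcal I}(\varepsilon,c)$ whenever
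$$Y_{\mathcal I}\in C,\qquad\varepsilon^2c-(A+\varepsilon F)Y_{\mathcal I}\in\operatorname{cone}\{a_i:i\in\mathcal I\}.\tag{3.11}$$
The vector in the second condition always lies in the span of these $a_i$. So (3.11) consists of finitely many inequalities $\psi\ge0$, each affine in $Y_{\mathcal I}$ or in that vector.

Let $O_{\mathcal I}$ be the set of $b$ at which the conclusion of Lemma 3.7 holds for $Y_{\mathcal I}$. It is open. By separability it is covered by countably many balls $\mathbb B$, each having $r$ and $\rho$ such that $Y_{\mathcal I}$, $AY_{\mathcal I}$ and $FY_{\mathcal I}$, evaluated at $(s^r,c)$, extend analytically to $(-\rho,\rho)\times\mathbb B$. There each $\psi$ either vanishes identically or has the form
$$\psi(s,c)=s^k\tilde\psi(s,c),\qquad\tilde\psi\text{ analytic},\quad\tilde\psi(0,\cdot)\not\equiv0.$$
Let $Z$ be the union of the zero sets of these countably many functions $\tilde\psi(0,\cdot)$.

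**First, we show regularity at every $b\notin Z$.** Along some sequence $\varepsilon\downarrow0$, the points $X(\varepsilon,b)$ have the same active set $\mathcal I$. They tend to $q$, so these constraints are active at $q$. Along the sequence, $X=Y_{\mathcal I}$ and (3.11) holds. By Lemma 3.7, $b$ lies in one of the balls covering $O_{\mathcal I}$.

For this ball, each $\tilde\psi(0,b)$ is nonnegative by (3.11) and nonzero because $b\notin Z$. Hence (3.11) holds for all small $s>0$ and all $c$ near $b$. There $X=Y_{\mathcal I}$, which proves regularity.

**It remains to show that $Z$ is null.** Let $f\not\equiv0$ be a real analytic function on a ball. At each zero of $f$, some iterated partial derivative along the $e_i$ is nonzero. Taking one of least order, we see that the zero lies in a set $\{g=0,\ \partial_{e_i}g\ne0\}$, where $g$ is $f$ or one of its iterated partial derivatives. There are countably many such sets. Each meets every line parallel to $e_i$ in a countable set, so it is null by Fubini's theorem. □

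## 4. EXAMPLES

The examples below are analytical; no numerical experiments were performed.

**Example 4.1.** Consider the infinite sequence (1.2) under the assumptions of [1, Theorem 3.6]. By [1, (3.10)], $\|z_n-q\|\le\|x_n-q\|$. Therefore
$$\beta\alpha_n\|Fz_n\|=\|x_{n+1}-z_n\|\le\|x_{n+1}-q\|+\|x_n-q\|.$$
Since $z_n\to q$ and $\sum\alpha_n=\infty$, we obtain $\sum\|x_n-q\|=\infty$ whenever $Fq\ne0$.

The iteration can be much slower than this bound suggests. Let $C=H=\mathbb R$, $Fx=x-1$ and $Ax=(\min\{1,\max\{x,0\}\})^p$ with an integer $p\ge2$. Then $q=0$. Take $\beta=1$, $\gamma\le1/2$ and $x_0\in(0,1)$. The iterates stay in $(0,1)$ and satisfy $x_{n+1}\ge z_n\ge x_n-\gamma x_n^p$. So $x_{n+1}^{1-p}-x_n^{1-p}$ is bounded above, and $x_n\ge c\,n^{-1/(p-1)}$ for some $c>0$, whatever $\{\alpha_n\}$ is. Theorem 3.6 gives Algorithm 3.1 a linear rate for every $p$ and almost every $b$.

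**Example 4.2.** Let $F$ be semialgebraic and satisfy (H). Theorem 3.6 covers equilibrium selection in matrix games and in solvable monotone linear complementarity problems. It also covers the saddle-point form of every semidefinite program whose Lagrangian has a saddle point, with or without strict complementarity.

**Example 4.3.** Let $C=H=H_0^1(0,\pi)$ with inner product $\int u'v'$. Let $Fu=u-g$ for some $g\in H$, and define
$$\langle Au,v\rangle=\int_0^\pi(u'v'-uv+u^3v)\,dt.$$
The operator $A$ is a continuous polynomial map, and it is monotone by Poincaré's inequality. Since $\langle Au,u\rangle\ge\int u^4$, its only zero is $q=0$. The derivative $A'(0)$ is a compact perturbation of the identity, so Theorem 3.8(i) gives linear convergence for every $b$. No Lipschitz error bound holds, because $\|A(a\sin)\|=O(|a|^3)$ as $a\to0$.

**Example 4.4.** In infinite dimensions the linear order in Theorem 3.8(i) cannot be improved. This is the classical argument of [21]. Let $C=H$ and $F=I$. Let a deterministic method produce points $p_1,p_2,\dots$, each depending on the values of $A$ at the earlier points. After $p_j$ is produced, choose a unit vector $f_j$ orthogonal to $p_1,\dots,p_j$ and $f_1,\dots,f_{j-1}$. Put
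$$Ax=x-\frac12\sum_{i\ge1}\langle x,f_i\rangle f_{i+1}-f_1.$$
The value $Ap_j$ involves only $f_1,\dots,f_j$, so the construction is consistent. The operator is affine, $1/2$-strongly monotone and $3/2$-Lipschitz. Its zero is $q=\sum_j2^{1-j}f_j$, and $\|p_j-q\|\ge2^{1-j}$ for all $j$.

## 5. CONCLUSION

Algorithm 3.1 keeps the strong convergence conclusion of [1, Theorem 3.6] under hypothesis (H). For almost every auxiliary vector, it converges linearly on the subanalytic and analytic problems of Theorems 3.6 and 3.8, however degenerate they are. The result concerns the order of convergence. The constant $\kappa$ from our proof is far too small for practical use, and the large weights in (3.2) call for high-precision arithmetic. We prove no rate for problems that are not regular, and our sufficient conditions do not cover pointwise constraints in $L^2$.
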